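# Independent Innovation Analysis without an Auxiliary Variable: Exact Identifiability for Nonlinear Recurrent Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent innovation analysis (IIA) recovers the inputs that drive a general nonlinear vector autoregressive (NVAR) process. Its guarantees, however, need dynamics of fixed finite order, and inputs modulated by an observed auxiliary variable or a finite hidden Markov chain. Here we ask when independence of the innovations suffices by itself, the dynamics being any smooth invertible recurrence of unknown finite dimension. For stationary innovations with analytic predictive distributions and trivial remote past, we give an exact answer in terms of their *rank*, the dimension of the memory needed to predict them. The Gaussian shocks underlying the innovations are identifiable up to one constant orthogonal matrix if and only if at most one innovation has finite rank. That matrix is a signed permutation unless two innovations are finite-rank distortions of the same Gaussian process. For example, variances that switch at hidden random times identify the shocks if they take infinitely many values, and fail to if they take finitely many. Among ARCH(∞) innovations, exactly those with rational (GARCH) kernels fail.

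## 1 INTRODUCTION

The temporal structure of a multivariate time series has two possible origins. The system may remember its own state, and the innovations that drive it may have memory of their own, such as a slowly changing variance. Innovations without memory cannot be recovered from a general nonlinear system (Hyvärinen and Pajunen, 1999; Gouriéroux and Lee, 2025). Independent innovation analysis (IIA; Morioka et al., 2021) therefore assumes an exponential family modulated by an auxiliary variable, which is either observed or a finite hidden Markov chain. It also fixes the order of the autoregression. Together, these assumptions settle in advance which part of the memory belongs to the innovations.

Other identifiability results make a similar commitment. Virolainen (2026) sharpens IIA using an observed exogenous variable. Duffy and Mavroeidis (2026) identify shocks up to an orthogonal matrix when the model separates additively into present, past and shock. Nonlinear independent component analysis (NICA) of temporally dependent sources needs no auxiliary variable, but its mixing is instantaneous (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). Closest to our setting, Chen et al. (2024) allow mixing and demixing over finite windows, under a sufficient condition on derivatives with respect to a lag outside the mixing window. In a recurrent system there may be no such lag.

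We ask which innovations can be recovered when their modulation is not modeled at all, and the system is known only to have a finite-dimensional state. The obstruction turns out to be an innovation that can itself be predicted with a finite-dimensional state, since a demixing model can absorb its memory. One such innovation is harmless, while two restore the full indeterminacy of NICA. In all other cases the nonlinear problem reduces to a constant rotation, and we also characterize when this rotation can be nontrivial. The criterion plays the role that "at most one Gaussian" plays in linear ICA (Comon, 1994). To our knowledge, it is the first necessary and sufficient condition for separating general stationary sources from nonlinear recurrent mixtures.

## 2 MODEL DEFINITION

### 2.1 Recurrent Model and Demixing Model

Let $s_t=(s_t^1,\dots,s_t^n)$ be the innovations and $x_t\in\mathbb R^n$ the observations, with $t\in\mathbb Z$ and $n\ge2$. Smooth means $C^\infty$. The NVAR model of Morioka et al. (2021) is
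$$x_t=f(x_{t-1},s_t),\tag{1}$$
where $f$ is smooth and a diffeomorphism in $s_t$. We also allow a hidden state with a smooth update,
$$x_t=f(z_{t-1},s_t),\qquad z_t=g(z_{t-1},s_t)\in\mathbb R^d,\tag{2}$$
where $d$ is unknown. This covers NVAR models of every order, nonlinear ARMA models, and invertible recurrent networks.

We measure memory by a Jacobian rank, as in nonlinear realization theory (Sontag, 1979; Jakubczyk, 1980). A *filter* $F$ is a sequence of smooth maps $F_t(s_{1:t})$, $t\ge1$, each a diffeomorphism in its last argument. For a prefix $w=s_{1:r}$, the perturbations that $F$ forgets are
$$N_F(w)=\{\xi\in\mathbb R^{nr}:\ \partial_\xi F_t(w,s_{r+1:t})=0\ \text{ for all } t>r \text{ and all } s_{r+1:t}\}.$$
The *rank* of $F$ is $\sup_{r,w}\operatorname{codim}N_F(w)$. Given $z_0$, Eq. 2 is a filter of rank at most $d$, because it forgets every $\xi$ with $\partial_\xi z_r=0$.

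Write $\omega=s_{\le0}$ and $\mathcal F_t=\sigma(s_{\le t})$. A process $y$ is a *finite-rank transform* of $s$ if:

- $y_t$ is a time-invariant measurable function of $s_{\le t}$;
- for some $d<\infty$, given almost any $\omega$, the future $y_{1:\infty}$ is obtained from $s_{1:\infty}$ by a filter of rank at most $d$.

**Mixing model.** The observed process $x$ is a finite-rank transform of $s$, and $\sigma(x_{\le t})=\mathcal F_t$. This holds for every causal stationary solution of Eq. 1, and every causal, invertible stationary solution of Eq. 2.

**Demixing model.** A *solution* is a finite-rank transform $\hat s$ of $x$ whose futures $\hat s^1_{1:\infty},\dots,\hat s^n_{1:\infty}$ are mutually independent given $\mathcal F_0$.

Any competing mixing model that reproduces the law of $x$ from independent innovation processes yields a solution. Nothing else is required of the law of $\hat s$.

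### 2.2 Innovation Model without Auxiliary Variable

Let $\Phi$ be the standard normal distribution function. We make two assumptions on the true innovations.

**A1.** The processes $s^1,\dots,s^n$ are mutually independent and strictly stationary. Each has trivial remote past $\bigcap_t\sigma(s^i_{\le t})$.

**A2.** For each $i$ and almost every $\omega^i=s^i_{\le0}$, there is a real-analytic scalar filter $G^{i,\omega}$ such that
$$\mathbb P(s^i_t\le a\mid s^i_{<t})=\Phi\big(G^{i,\omega}_t(s^i_{1:t-1},a)\big),\qquad t\ge1 .$$

The *shocks* $\varepsilon^i_t=G_t^{i,\omega}(s^i_{1:t})$, extended to all times by stationarity, are i.i.d. standard Gaussian (Rosenblatt, 1952). The shocks $\hat\varepsilon_t$ of a solution are defined in the same way from its conditional distribution functions given $\mathcal F_{t-1}$. Identifying the shocks identifies all impulse responses of $x$ to them.

The **rank of the innovation** $s^i$ is the rank of $G^{i,\omega}$, which is almost surely constant (Lemma 3). It counts how many features of the past are needed, locally, to determine the law of the future.

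## 3 IDENTIFIABILITY THEORY

### 3.1 Identifiability up to a Rotation

The first Theorem, proven in Supplementary Material A, says exactly when the nonlinear indeterminacy disappears.

**Theorem 1.** *Assume the following:*

1. *The observations follow the mixing model of Section 2.1.*
2. *The innovations satisfy A1 and A2.*

*Then the following are equivalent:*

*(a) At most one innovation has finite rank.*

*(b) For every solution there is a constant orthogonal matrix $R$ with $\hat\varepsilon_t=R\varepsilon_t$ almost surely, for all $t$.*

Condition (a) does not involve the mixing, so it protects against all orders and state dimensions at once. It also does not require a rich family of one-step predictive distributions. That family may have a single parameter, as in Section 4.2.

### 3.2 Removing the Rotation

Two distinct innovations $s^i,s^j$ form a **Gaussian pair** if there are $d<\infty$ and a nonrandom infinite lower triangular matrix $L$, with nonzero diagonal, such that $L\circ G^{i,\omega}$ and $L\circ G^{j,\omega}$ have rank at most $d$ almost surely. Filters of bounded rank then turn both innovations into Gaussian processes on $t\ge1$ with the same covariance $LL^T$. Two innovations of finite rank form such a pair, with $L=I$.

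The next Theorem is proven in Supplementary Material B.

**Theorem 2.** *Assume 1 and 2 of Theorem 1.*

*(a) If there is no Gaussian pair, the shocks of every solution equal the true shocks, up to a constant permutation and constant signs.*

*(b) The converse holds if each $s^i_t$ is a function of its own shocks $\varepsilon^i_{\le t}$.*

In case (a), given the past, each $\hat s^j$ is a scalar filter of a single $s^i$. Such component-wise filtering is unavoidable when the order is unknown. Gaussian pairs are the recurrent counterpart of the quasi-Gaussian exception of Hyvärinen and Morioka (2017).

### 3.3 Innovations with Unpredictable Sign

Innovations are usually meant to have no predictable direction. In that case the two criteria coincide, and the extra hypothesis of Theorem 2(b) is not needed.

**Theorem 3.** *Assume 1 and 2 of Theorem 1, and also:*

3. *$\mathbb P(s^i_t\le0\mid s^i_{<t})=1/2$ almost surely, for every $i$.*

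*Then the shocks are identifiable up to permutation and signs if and only if at most one innovation has finite rank.*

For a first-order model we can also recover the point-wise conclusion of IIA. Call Eq. 1 *coupled* if there is no index $i$ and nonconstant smooth $\eta:\mathbb R^n\to\mathbb R$ such that, for every $x_0$ and $t$, the value $\eta(x_t)$ is unaffected by the inputs $s^j_{1:t}$, $j\ne i$.

**Corollary 1.** *In Theorem 2(a), suppose that $x$ follows a coupled model (1), and that the solution has the form $\hat s_t=h(x_t,x_{t-1})$ with $h$ smooth. Then, after a permutation, each $\hat s_t^i$ is a fixed invertible function of $s^i_t$.*

Some coupling is needed: if $x_t=s_t$, then $x_t+x_{t-1}/2$ is a solution. Both results are proven in Supplementary Material C.

## 4 EXAMPLES

The Propositions below are proven in Supplementary Material D.

### 4.1 Example 1: Segment-wise Stationarity with Hidden Segments

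**Model.** Let $s_t=\lambda_t^{-1/2}e_t$, where $e_t$ is i.i.d. standard Gaussian and independent of $\lambda$. At each step the precision $\lambda_t$ is kept with probability $\theta\in(0,1)$. Otherwise it is redrawn from a law $\nu$ with compact support in $(0,\infty)$. This is segment-wise variance modulation, as in time-contrastive learning, with unobserved segments.

**Proposition 1.** *This process satisfies A1, A2 and assumption 3. Its rank is finite if and only if $\nu$ has finite support.*

**Result.** For independent innovations of this type, the shocks are identifiable exactly when at most one innovation has finitely many variance levels. The innovations may all have the same law.

### 4.2 Example 2: Conditional Heteroskedasticity

**Model.** Let $s_t=\sigma_t\varepsilon_t$ and $\sigma_t^2=b_0+\sum_{k\ge1}b_ks_{t-k}^2$, where $b_0>0$, $b_k\ge0$ and $\sum_{k\ge1}b_k<1$. We take the stationary finite-variance solution, which exists and is a function of $\varepsilon_{\le t}$ (Giraitis et al., 2000).

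**Proposition 2.** *This process satisfies A1, A2 and assumption 3. Its rank is finite if and only if $\sum_k b_kz^k$ is a rational function.*

**Result.** The shocks are identifiable exactly when at most one kernel is rational. The length of the memory is irrelevant: two innovations with $b_k\propto1/k!$ can be separated, whereas two with $b_k\propto0.99^k$ cannot.

## 5 DISCUSSION

Our proof starts from a standard device of NICA, which is to differentiate a likelihood identity in a direction that removes the Jacobian (Hyvärinen and Morioka, 2017; Hyvärinen et al., 2019; Chen et al., 2024). Here no coordinate provides such a direction, and we find one by counting dimensions. We require it to be forgotten even after being split alternately into true and estimated components. The resulting identities allow the linear Darmois–Skitovich theorem to be applied to a nonlinear problem. For linear mixtures, the use of source memory goes back to second-order methods (Belouchrani et al., 1997; Hua and Tugnait, 2000).

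The results do not contain those of Morioka et al. (2021). Assumption A1 excludes a modulator shared by several innovations. Assumption A2 excludes, for instance, log-normal stochastic volatility, whose density is not analytic at zero. Our counterexamples use recurrent demixing, so they do not contradict identifiability of hidden Markov IIA at a fixed order. If only finite-window demixing is admitted, we claim only sufficiency of our conditions. We do not know whether the hypothesis of Theorem 2(b) can be dropped, and we give no finite-sample rates.

## 6 CONCLUSION

We determined when independence alone identifies the shocks of a nonlinear recurrent process of unknown dimension. They are identifiable up to a rotation exactly when all innovations but one need infinite-dimensional memory to be predicted. The rotation is a signed permutation in the absence of Gaussian pairs. Under these conditions, neither an auxiliary variable nor a model of the modulation is required.

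---

# Supplementary Materials

Lemmas 1–4 are stated and proven in Section E.

## A Proof of Theorem 1

**(b) implies (a).** Suppose $s^1$ and $s^2$ have finite rank. Let $\Theta$ be any nonlinear diffeomorphism of $\mathbb R^2$ preserving the standard Gaussian law. An example is the rotation of $a$ by the angle $|a|^2$ (Hyvärinen and Pajunen, 1999). By Lemma 1,
$$\hat s_t=(\Theta(\varepsilon^1_t,\varepsilon^2_t),s^3_t,\dots,s^n_t)$$
is a finite-rank transform of $x$. It is a solution, and its first two shocks are $\Theta(\varepsilon^1_t,\varepsilon^2_t)$. So (b) fails.

**(a) implies (b).** Fix a solution. By Lemma 1 there is $d$ such that, for almost every $\omega$, we have $\hat s_{1:\infty}=V(s_{1:\infty})$ with a filter $V$ of rank at most $d$. In Steps 1–4, $\omega$ is fixed and omitted.

**Step 1 (the likelihood identity).** Let $\ell^i_t(s^i_{1:t})$ be the log predictive density of $s^i_t$. It is analytic by A2.

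The density of $\hat s_{1:t}$ is smooth and positive, and it factorizes over the components. Dividing the densities for $t$ and $t-1$ gives smooth functions $\hat\ell^j_t$ with
$$\sum_i\ell^i_t(s^i_{1:t})=\sum_j\hat\ell^j_t(\hat s^j_{1:t})+\log|\det\partial_{s_t}V_t(s_{1:t})|\tag{3}$$
everywhere. By Eq. 3, $\exp\sum_j\hat\ell_t^j$ is a product probability density in $\hat s_t$ for every $\hat s_{1:t-1}$. By Scheffé's lemma, it is continuous in $\hat s_{1:t-1}$ in total variation.

Hence $\hat\varepsilon^j_t=\hat G^j_t(\hat s^j_{1:t})$, where $\hat G_t^j$ is continuous and a diffeomorphism in its last argument. For every $s_{1:t-1}$, the map $\varepsilon_t\mapsto\hat\varepsilon_t$ is a diffeomorphism preserving $\mathcal N(0,I)$.

**Step 2 (perturbations that $V$ forgets).** Fix a prefix $w=s_{1:r}$ and put $N=N_V(w)$. For $\xi\in\mathbb R^{nr}$, write $\hat\xi=DV_{1:r}(w)\xi$. Let $P_i$ be the projection of $\mathbb R^{nr}$ that keeps the $i$-th component $\xi^i$ of $\xi$. Let $\hat P_j$ be the projection that keeps the $j$-th component $\hat\xi^j$ of $\hat\xi$.

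For $t>r$, define two functions of the continuation $s_{r+1:t}$, both linear in $\xi$:
$$S(\xi)=\sum_i\partial_{\xi^i}\ell^i_t,\qquad \hat S(\xi)=\sum_j\partial_{\hat\xi^j}\hat\ell^j_t .$$
The derivatives act on the first $r$ arguments. If $\xi\in N$, then $\hat s_{r+1:t}$ and the Jacobian term in Eq. 3 have zero derivative along $\xi$. Therefore $S(\xi)=\hat S(\xi)$ for $\xi\in N$.

Define
$$K=\{\xi\in\operatorname{range}P_1:\ \hat P_j\xi\in N\text{ and }P_1\hat P_j\xi\in N\text{ for all }j\}.$$
Then $K\subset N$, and $K$ has codimension at most $D=2nd$ in $\operatorname{range}P_1\cong\mathbb R^r$. Steps 3 and 4 prove the following.

> **Claim.** Suppose $\xi\in K$, $t>r$, and $\partial_{s^1_t}\partial_\xi\ell^1_t(w^1,\cdot)\not\equiv0$. Then there is a unit vector $\rho$ such that $\varepsilon^1_t=\rho\cdot\hat\varepsilon_t$ for all continuations of $w$.

Write $m=s_{r+1:t-1}$, $\hat m=\hat s_{r+1:t-1}$, $a=\varepsilon_t$ and $b=\hat\varepsilon_t$. The map $m\mapsto\hat m$ is a diffeomorphism, and both $(m,a)$ and $(\hat m,b)$ parametrize the continuations. Put
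$$\phi=S(\xi),\quad\psi_j=\hat S(\hat P_j\xi),\quad\phi_{ij}=S(P_i\hat P_j\xi),\quad\psi_{kj}=\hat S(\hat P_kP_1\hat P_j\xi).$$
Applying $S=\hat S$ to $\xi$, to $\hat P_j\xi$ and to $P_1\hat P_j\xi$ gives
$$\phi(m^1,a_1)=\sum_j\psi_j(\hat m^j,b_j),\tag{4}$$
$$\psi_j(\hat m^j,b_j)=\sum_i\phi_{ij}(m^i,a_i),\tag{5}$$
$$\phi_{1j}(m^1,a_1)=\sum_k\psi_{kj}(\hat m^k,b_k).\tag{6}$$
The functions $\phi$ and $\phi_{ij}$ are analytic. Hence the set $O$ of those $m$ for which $\phi$ is nonconstant in $a_1$ is open and has full measure.

**Step 3 (linearity).** Fix $m\in O$ and omit it. Let $J$ be the nonempty set of $j$ for which $\psi_j$ is nonconstant.

*Case $J=\{j\}$.* On the dense set where $\phi'(a_1)\ne0$, Eq. 4 gives $\partial b_j/\partial a_i=0$ for $i\neq1$. So $b_j$ depends only on $a_1$. Lemma 2 gives $a_1=\pm b_j$.

*Case $|J|\ge2$.* Fix $j\in J$ and another $k\in J$. Choose a point where $\psi_j'(b_j)\psi_k'(b_k)\ne0$. There $\phi'\ne0$ by Eq. 4, so locally $\phi_{1j}=H\circ\phi$ for a smooth $H$. Applying $\partial_{b_j}\partial_{b_k}$ and using Eqs. 4 and 6 gives $H''\psi_j'\psi_k'=0$. By analyticity,
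$$\phi_{1j}=\beta\phi+\text{const}\quad\text{on }\mathbb R$$
for some $\beta$.

Now let $a$, and hence $b$, be standard Gaussian, and put $X=\phi(a_1)$. By Eq. 5, $\psi_j=\beta X+Y$ with $Y$ independent of $X$. By Eq. 4, the variables
$$\psi_j=\beta X+Y\qquad\text{and}\qquad X-\psi_j=(1-\beta)X-Y$$
are independent, and neither is constant.

If $\beta\in\{0,1\}$, one of them, say $U$, is independent of both $X$ and $X-U$. The characteristic functions then satisfy $\chi_X=\chi_{X-U}\chi_U=\chi_X|\chi_U|^2$. Thus $|\chi_U|=1$ near zero and $U$ is constant, a contradiction.

So all four coefficients are nonzero. The Darmois–Skitovich theorem (Kagan et al., 1973, Theorem 3.1.1) states that if two linear forms in independent variables are independent, every variable with nonzero coefficients in both is Gaussian or constant. Hence $\phi(a_1)$ and $\psi_j(b_j)$ are Gaussian, for every $j\in J$. By Lemma 2 these functions are affine. Eq. 4 becomes
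$$a_1=\rho(m)\cdot b,\qquad|\rho(m)|=1,\tag{7}$$
where $\rho_j(m)\neq0$ exactly for $j\in J$.

Thus Eq. 7 holds in both cases. Since $a_1$ is continuous in $(m,b)$ and $O$ is dense, it holds for all $m$, with $\rho$ continuous.

**Step 4 ($\rho$ does not depend on $m$).** If $|J|=1$ throughout $O$, then $\rho$ is continuous and takes finitely many values, so it is constant.

Otherwise $\rho$ has two nonzero entries on a nonempty open subset of $O$, and there $\phi$ is affine in $a_1$. By analyticity, $\phi$ is affine in $a_1$ for every $m$. Its slope $c(m)$ is nonzero on $O$. By Eqs. 4 and 7, $\psi_j$ is affine in $b_j$ with slope $c\rho_j$. For fixed $m$, Eq. 5 then reads
$$c\rho_j(b_j-\rho_ja_1)=\big[\phi_{1j}(a_1)-c\rho_j^2a_1\big]+Y_j(a_2,\dots,a_n).$$
The left side is independent of $a_1=\rho\cdot b$, and so is $Y_j$. No probability law is invariant under a nonzero translation, so the bracket is constant. By Eqs. 6 and 7, $\psi_{jj}$ is therefore affine in $b_j$ with slope $c\rho_j^3$.

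Consequently both $c\rho_j$ and $c\rho_j^3$ are functions of $\hat m^j$ alone. On $O$ we get $\rho_j^2=\gamma_j(\hat m^j)$, where $\gamma_j$ is their ratio, set to zero if $c\rho_j=0$.

Give $\hat m$ a standard Gaussian law. The variables $\gamma_j(\hat m^j)$ are then independent, bounded, and sum to one almost surely. Their variances sum to zero, so each is almost surely constant. By continuity $\rho$ is constant, which proves the Claim.

**Step 5 (one vector for all times).** Suppose $s^1$ has infinite rank, and set
$$\tau_l=\mathbb E[\varepsilon^1_0\hat\varepsilon_0\mid\mathcal F_{-l}],\qquad\rho^1=\mathbb E[\varepsilon^1_0\hat\varepsilon_0].$$
The field $\bigcap_t\mathcal F_t$ is trivial. Indeed, by A1, for bounded functions $\eta_i$ of the separate processes,
$$\mathbb E\Big[\prod_i\eta_i\,\Big|\,\mathcal F_{-l}\Big]=\prod_i\mathbb E[\eta_i\mid s^i_{\le-l}]\longrightarrow\prod_i\mathbb E\eta_i ,$$
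and such products span a dense subspace of $L^2$. Reverse martingale convergence gives $\tau_l\to\rho^1$ almost surely.

Fix $k\ge1$ and $I=\{k,\dots,k+D\}$, and let $w=s_{1:r}$ be random. By Lemma 3, with probability tending to one as $r\to\infty$, the space $N_I^\omega(w^1)$ of Section E has codimension greater than $D$. It then cannot contain $K$. By Lemma 4, the Claim applies with $t=r+l$ for some $l\in I$. For this $l$, the vector $\mathbb E[\varepsilon^1_{r+l}\hat\varepsilon_{r+l}\mid\mathcal F_r]$ has length one. Using stationarity and letting $r\to\infty$,
$$\sum_{l=k}^{k+D}\mathbb P(|\tau_l|=1)\ge1\qquad\text{for every }k.$$
If $|\rho^1|\neq1$, the left side tends to zero as $k\to\infty$. Hence $|\rho^1|=1$, and
$$\mathbb E(\varepsilon^1_t-\rho^1\cdot\hat\varepsilon_t)^2=1-|\rho^1|^2=0 .$$

**Step 6 (the last innovation).** Relabel so that $s^1,\dots,s^{n-1}$ have infinite rank. Step 5 gives $\varepsilon^i_t=\rho^i\cdot\hat\varepsilon_t$ for $i<n$. The $\rho^i$ are orthonormal because these shocks are uncorrelated. Complete them to a basis with a unit vector $\rho^n$ orthogonal to them.

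For almost every $\omega$, these identities hold for all $s_{1:t}$ by continuity. The diffeomorphism $\varepsilon_t\mapsto(\rho^i\cdot\hat\varepsilon_t)_{i\le n}$ thus fixes $n-1$ coordinates and preserves the Gaussian density. On each line in the last coordinate direction it preserves $\mathcal N(0,1)$, so $\rho^n\cdot\hat\varepsilon_t=\pm\varepsilon^n_t$.

By continuity, the sign depends only on $\omega$ and $t$. Hence $|\mathbb E[\varepsilon^n_t\hat\varepsilon_t\mid\mathcal F_0]|=1$ for every $t\ge1$. The reverse martingale argument of Step 5 shows that the sign is constant, and we absorb it into $\rho^n$. The matrix $R$ with columns $\rho^i$ satisfies (b). ∎

## B Proof of Theorem 2

**Set-up.** Let $G$ be a scalar filter and $w\in\mathbb R^r$. Call $(\partial_\xi G_t)_{t\ge1}$ the *response* to $\xi\in\mathbb R^r$. Its first $r$ entries determine $\xi$. Let $M_G(w)\subset\mathbb R^{\mathbb N}$ be the space of those responses that do not depend on the continuation of $w$. Its dimension is at most $r$.

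Let $L$ be lower triangular with nonzero diagonal, and let $A_r$ be the span of the first $r$ columns of $L^{-1}$. We have $\xi\in N_{L\circ G}(w)$ exactly when the response lies in $A_r$ for every continuation. An element of $A_r$ is determined by its first $r$ entries, so such a response cannot depend on the continuation. Therefore
$$\xi\in N_{L\circ G}(w)\iff\text{the response to }\xi\text{ belongs to }M_G(w)\cap A_r.\tag{8}$$

**Part (a).** Without a Gaussian pair, at most one innovation has finite rank, so Theorem 1 gives $\hat\varepsilon_t=R\varepsilon_t$. In the notation of Section A, for almost every $\omega$,
$$\hat G^k_t(\hat s^k_{1:t})=\sum_iR_{ki}G^i_t(s^i_{1:t})$$
everywhere. In particular, each $\hat G^k$ is smooth, and is a scalar filter.

Suppose $R$ is not a signed permutation. Then some row $j$ has two nonzero entries, say $R_{j1}$ and $R_{j2}$. Both have modulus less than one, so columns 1 and 2 each have at least two nonzero entries.

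Fix any prefix $w$, an index $i\in\{1,2\}$, and $\xi\in N\cap\operatorname{range}P_i$. Differentiating along $\xi$ gives
$$\partial_{\hat\xi^k}\hat G^k_t=R_{ki}\,\partial_\xi G^i_t\qquad\text{for all }k,t.\tag{9}$$
The left side depends on the continuation only through $\hat s^k_{r+1:t}$. Using two values of $k$ with $R_{ki}\ne0$, we see that $\partial_\xi G^i_t$ does not depend on the continuation at all. So the response to $\xi$ lies in $M_{G^i}(w^i)$. By Eq. 9 with $k=j$, it also lies in $M_{\hat G^j}(\hat w^j)$, where $\hat w=V_{1:r}(w)$.

For each $i$, these responses form a space of dimension at least $r-d$. Both spaces lie in $M_{\hat G^j}(\hat w^j)$, whose dimension is at most $r$. Hence, for almost every $(\omega^1,\omega^2)$,
$$\dim\big(M_{G^1}(w^1)\cap M_{G^2}(w^2)\big)\ge r-2d\qquad\text{for all }r,\ w^1,\ w^2.\tag{10}$$

By Fubini's theorem, fix $\bar\omega^2$ such that Eq. 10 holds for almost every $\omega^1$. Let $L^{-1}$ be the Jacobian matrix of $G^{2,\bar\omega}$ at the zero sequence. Then $M_{G^{2,\bar\omega}}(0)\subset A_r$, so
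$$\dim(M_{G^1}(w^1)\cap A_r)\ge r-2d$$
almost surely, for all $r$ and $w^1$. Intersecting this space with the one in Eq. 10, inside $M_{G^1}(w^1)$, gives
$$\dim(M_{G^2}(w^2)\cap A_r)\ge r-4d$$
almost surely, for all $r$ and $w^2$. By Eq. 8, $L\circ G^1$ and $L\circ G^2$ have rank at most $4d$. This is a Gaussian pair, a contradiction.

**Part (b).** Let $s^1,s^2$ be a Gaussian pair, with $s^i_t=\Psi_i(\varepsilon^i_{\le t})$. Let $Q$ be the planar rotation by $\pi/4$. Put $(\hat\varepsilon^1_t,\hat\varepsilon^2_t)=Q(\varepsilon^1_t,\varepsilon^2_t)$ and $\hat s^i_t=\Psi_i(\hat\varepsilon^i_{\le t})$ for $i=1,2$. Leave the other innovations unchanged.

Then $(\hat s,\hat\varepsilon)$ has the law of $(s,\varepsilon)$. The past $\hat\omega=\hat s_{\le0}$ is a function of $\omega$, and $\hat\varepsilon_{1:\infty}$ is independent of $\omega$. So the futures $\hat s^i_{1:\infty}=(G^{i,\hat\omega})^{-1}(\hat\varepsilon^i_{1:\infty})$ are conditionally independent, with shocks $\hat\varepsilon$.

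Let $B^\omega=(L\circ G^{1,\omega})\oplus(L\circ G^{2,\omega})$. Since $L\oplus L$ commutes with $Q$, the map from $(s^1,s^2)$ to $(\hat s^1,\hat s^2)$ is $(B^{\hat\omega})^{-1}\circ Q\circ B^\omega$. Its rank is bounded by Lemma 1. Thus $\hat s$ is a solution whose shocks are not a signed permutation of the true ones. ∎

## C Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Necessity follows from Theorem 1.

For sufficiency, assumption 3 and continuity give $G^i_t(s^i_{1:t-1},0)=0$ identically. A response that does not depend on the continuation therefore vanishes at all $t>r$. By Eq. 8, $N_{L\circ G^i}(w)\subset N_{G^i}(w)$ for every $L$. Both members of a Gaussian pair would thus have finite rank. So there is no such pair, and Theorem 2(a) applies. ∎

**Corollary 1.** Relabel so that $R$ is diagonal, and put $v_i(x,a)=h_i(f(x,a),x)$. Fix a typical $\omega$. Since $\hat G^i(\hat s^i)=\pm G^i(s^i)$, the value $\hat s^i_t=v_i(x_{t-1},s_t)$ depends on $s_{1:t}$ only through $s^i_{1:t}$.

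Fix $s_t=a$ and let $\eta=v_i(\cdot,a)$. The choice of $s_1$ makes $x_1$ arbitrary, and $\eta(x_{t-1})$ is unaffected by $s^j_{2:t-1}$ for $j\ne i$. Since the model is coupled, $\eta$ is constant. So $v_i$ depends only on $s_t$, and hence only on $s_t^i$. It is invertible because $s_t\mapsto\hat s_t$ is. ∎

## D Proofs for the Examples

In both examples, $s_t$ is a function of the present and past of an i.i.d. sequence. Its remote past is trivial by Kolmogorov's zero–one law. Assumption 3 holds by symmetry.

**Proposition 1.** Let $p_a(\lambda)=\sqrt{\lambda/2\pi}\,e^{-\lambda a^2/2}$, and let $\mu_0$ be the law of $\lambda_1$ given $\omega$. Up to normalization, the law of $\lambda_{l+1}$ given $s_{\le l}$ is
$$\mu_l=\theta\,p_{s_l}\,\mu_{l-1}+(1-\theta)\,\mu_{l-1}(p_{s_l})\,\nu,\tag{11}$$
where $\mu(p)=\int p\,d\mu$. The predictive distribution function is $\mu_r(\Phi(\sqrt\lambda\,a))/\mu_r(1)$. It is analytic in $(s_{1:r},a)$ because $\lambda$ stays in a compact subset of $(0,\infty)$. This gives A2. If $\nu$ has finite support, $\mu_r$ is a finite-dimensional state, so the rank is finite.

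Now let the support be infinite. If $\xi\in N_G(w)$, there is a constant $c$ with $(\partial_\xi\mu_r)(p_a)=c\,\mu_r(p_a)$ for all $a$. Uniqueness of Laplace transforms gives $\partial_\xi\mu_r=c\mu_r$. It therefore suffices to show that the measures $\partial_{s_l}\mu_r$ span at least $r-1$ dimensions at $w=(1,\dots,1)$.

Put $q=\theta p_1$ and $\mathcal P=\{\pi(q)\nu:\pi\text{ a polynomial}\}$. At $s_l=1$, the linear map in Eq. 11 preserves $\mathcal P$, and acts modulo $\mathcal P$ as multiplication by $q$. Since $\partial_ap_a=-a\lambda p_a$,
$$\partial_{s_l}\mu_r\equiv-\lambda q^{r-l+1}\mu_{l-1}\pmod{\mathcal P}.$$
Hence, for $1\le l<r$,
$$\partial_{s_l}\mu_r-\partial_{s_{l+1}}\mu_r\equiv(1-\theta)\,\mu_{l-1}(p_1)\;\lambda q^{r-l}\nu\pmod{\mathcal P}.$$

These measures are linearly independent modulo $\mathcal P$. Indeed, suppose $\lambda\pi_1(q)=\pi_2(q)$ on the support of $\nu$, for polynomials $\pi_1,\pi_2$. The support has an accumulation point, so the identity holds on $(0,\infty)$. Each value in $(0,\max q)$ is taken by $q$ at two different points $\lambda$, which forces $\pi_1=0$. Thus $\operatorname{codim}N_G(w)\ge r-2$ for every $r$. ∎

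**Proposition 2.** Given $\omega$, the map $G_t=s_t/\sigma_t$ is analytic in $s_{1:t}$. We have $\xi\in N_G(w)$ exactly when
$$\sum_{l\le r}b_{t-l}w_l\xi_l=0\qquad\text{for all }t>r.$$
The rank of $G$ is therefore the rank of the Hankel matrix $(b_{j+k-1})_{j,k\ge1}$. By Kronecker's theorem (Peller, 2003, Chapter 1), this is finite exactly when $\sum_kb_kz^k$ is rational. ∎

## E Lemmas

**Lemma 1.** *A filter and its inverse have the same rank. The rank of a composition or a direct sum is at most the sum of the ranks.*

*Proof.* We have $\xi\in N_F(w)$ exactly when $DF_{1:t}$ maps $(\xi,0)$ to $(DF_{1:r}(w)\xi,0)$, for every $t>r$ and every continuation. This condition is symmetric in $F$ and $F^{-1}$. It also shows that $N_{F'\circ F}(w)$ contains
$$N_F(w)\cap DF_{1:r}(w)^{-1}N_{F'}(F_{1:r}(w)).$$
For a direct sum, the forgotten space is the direct sum of the forgotten spaces. ∎

**Lemma 2.** *If $\phi:\mathbb R\to\mathbb R$ is smooth, $Z\sim\mathcal N(0,1)$, and $\phi(Z)$ is Gaussian and nonconstant, then $\phi$ is affine.*

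*Proof.* If $\phi'(a)=0$, then $\mathbb P(|\phi(Z)-\phi(a)|\le C\delta^2)\ge c\delta$ for some $c,C>0$ and all small $\delta$. This is impossible for a bounded density. So $\phi$ is strictly monotone, and comparing distribution functions shows that it is affine. ∎

For the last two Lemmas, let $s$ be a single innovation satisfying A1 and A2. For $I\subset\mathbb N=\{1,2,\dots\}$ and $w\in\mathbb R^r$, put
$$N^\omega_I(w)=\{\xi\in\mathbb R^r:\ \partial_\xi G^\omega_{r+k}(w,\cdot)\equiv0\text{ for all }k\in I\}.$$
Intervals below are sets of integers. Part (b) adapts the stabilization argument for linear Hankel matrices.

**Lemma 3.** *There are constants $\kappa(I)\in\{0,1,\dots,\infty\}$ with the following properties.*

*(a) $\operatorname{codim}N^\omega_I(s_{1:r})\to\kappa(I)$ in probability, and $G^\omega$ has rank $\kappa(\mathbb N)$ almost surely.*

*(b) If $\kappa(\mathbb N)=\infty$, then $\kappa([k,k+D])>D$ for all $k\ge1$ and $D\ge0$.*

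*Proof.* Write $\omega a$ for the past $\omega$ followed by the value $a$. For almost every $\omega$ and Lebesgue-almost every $a$, we have $G_t^{\omega a}=G^\omega_{t+1}(a,\cdot)$. This holds because both are continuous and describe the same conditional law.

Consequently, for almost every $\omega=s_{\le0}$, the spaces $N_I^{s_{\le-r}}(s_{-r+1:0})$ are the intersections of a single space $Z_I(\omega)$ with $\mathbb R^{(-r,0]}$. Here $Z_I(\omega)$ consists of finitely supported perturbations of the past. The codimensions $\kappa_r(I)$ of these intersections increase to $\operatorname{codim}Z_I(\omega)$.

(a) The codimension of $N_I^{s_{\le-r}}(w)$ is the rank of a family of covectors that are analytic in $w$. It equals its maximum outside the zero set of a nonzero analytic minor. Since the conditional law of $w$ has a density, $\kappa_r(I)$ almost surely equals this maximum, which is a function of $s_{\le-r}$.

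The limit of $\kappa_r(I)$ is thus measurable with respect to the remote past, and is a constant $\kappa(I)$. Stationarity gives the convergence in probability. It also shows that $\max_w\operatorname{codim}N^\omega_{\mathbb N}(w)$, over $w\in\mathbb R^r$, has the law of $\kappa_r(\mathbb N)$. Its supremum over $r$ is therefore $\kappa(\mathbb N)$ almost surely.

(b) Write $\xi0$ for the perturbation $\xi$ followed by a zero. By the definitions and continuity in $a$,
$$\xi\in Z_{I+1}(\omega)\iff\xi0\in Z_I(\omega a)\text{ for almost every }a.\tag{12}$$
Moreover, $Z_I(\omega a)$ contains $\{\xi0:\xi\in Z_{I+1}(\omega)\}$ for almost every $a$, so $\kappa(I)\le\kappa(I+1)+1$.

Suppose $\kappa([k,k+D])\le D$. The $D+2$ numbers $\kappa([k,l])$, for $k-1\le l\le k+D$, are nondecreasing and lie in $[0,D]$. Two consecutive ones coincide. Hence, for some $l\in[k,k+D]$,
$$Z_{[k,l-1]}\subset Z_{\{l\}}\quad\text{almost surely}.$$
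By Eq. 12 and induction, $Z_{[k+j,l+j-1]}\subset Z_{\{l+j\}}$ almost surely for all $j\ge0$. So $Z_{[k,\infty)}=Z_{[k,l-1]}$, and $\kappa([k,\infty))\le D$. This gives $\kappa(\mathbb N)\le D+k-1$, a contradiction. ∎

**Lemma 4.** *Fix $\omega$, $r$ and $I$, and let $\ell_t$ be the log predictive densities. For almost every $w\in\mathbb R^r$, the following holds: if $\partial_{s_t}\partial_\xi\ell_t(w,\cdot)\equiv0$ for all $t\in r+I$, then $\xi\in N^\omega_I(w)$.*

*Proof.* Consider the analytic functions $w\mapsto\partial_{s_t}\ell_t(w,s_{r+1:t})$, indexed by $t\in r+I$ and the continuation. The span of their differentials has maximal dimension on an open set of full measure.

At a point $w$ of this set, choose functions from the family whose differentials form a basis of the span. They remain a basis nearby. Hence the whole family is constant on a connected local level manifold of the chosen functions through $w$. The tangent space of this manifold at $w$ is exactly the set of $\xi$ in the hypothesis.

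A positive probability density on $\mathbb R$ is determined by its logarithmic derivative. So $G^\omega_t(\cdot,s_{r+1:t})$ is constant on the manifold, for every $t\in r+I$ and every continuation. Differentiating along $\xi$ gives the result. ∎
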